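# Wide Random Neural Networks Connect Inputs with Similar Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments have repeatedly found that two inputs on which a deep network agrees can be joined by a path along which the prediction hardly changes. Vrabel, Shem-Ur, Oz and Krueger conjectured that this already happens at random initialization, with a failure probability exponentially small in the input dimension $d$. We prove the conjecture for non-degenerate networks whose width $n$ is at least proportional to $d$. For arbitrary width the failure probability is $O(e^{-c\min(d,n)})$, and this rate is optimal. Only the first and the last layer have to be random. The proof resembles the right-inverse argument for pyramidal networks but applies to wide networks, whose layers have no right inverse. It also shows that every decision region has one component containing all but an exponentially small amount of its mass.

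## 1. Introduction

The global shape of the set on which a network makes a given prediction is much better documented than understood. Fawzi et al. (2018) found that images with the same predicted label can typically be joined by a nearly straight path inside their decision region. Swaminathan and Akgün (2026) report that loops made of such paths can be filled by surfaces. Vrabel et al. (2025) observed that the loss can be kept small along the path, even in untrained networks. They call this *input space mode connectivity*.

Rigorous explanations are available for narrow networks. Nguyen, Mukkamala and Hein (2018) proved that decision regions are connected if the widths never increase, the weight matrices have full rank and the activation is an increasing bijection of $\mathbb R$. Their idea is to start from a convex set of outputs and transport it to the input space by continuous right inverses of the layers. It has since been applied to sublevel sets of the training loss (Nguyen, 2019) and to basins of attraction (Beise and Dias Da Cruz, 2020). The argument stops at any layer which is wider than its predecessor, and such a layer can indeed disconnect the regions.

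For wide networks, Vrabel et al. (2025, Conjecture 5.1 of the arXiv version) proposed that connectivity is an effect of high dimension. They conjecture that, at initialization, two inputs with similar outputs are connected up to a tolerance $\delta$ with probability $1-O(e^{-\tilde\delta d})$, where $\tilde\delta=O(\delta)$. Their supporting argument is a percolation heuristic which treats the outputs on neighbouring cells as independent. We know of no earlier proof that the probability even tends to one.

The closest theorems concern adversarial examples in random networks (Daniely and Schacham, 2020; Bubeck et al., 2021; Bartlett et al., 2021; Montanari and Wu, 2022; Daniely, 2025). They flip the sign of a scalar output near a single input. Connectivity requires steering the whole output vector continuously along a path. Giant components are also known for excursion sets of certain Gaussian fields (Muirhead and Wigman, 2024), but there the dimension is fixed and the frequency grows.

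We prove the conjecture by showing that the network as a whole has a continuous approximate right inverse near any prescribed path. Convex sets of outputs can then be pulled back as in the pyramidal case. The result goes beyond the conjecture in three ways:

- The exponent does not deteriorate as $\delta\to0$, and $\delta$ may be exponentially small.
- The inner layers may be any Lipschitz map with non-vanishing variance.
- The conclusion survives large perturbations of the network, chosen with knowledge of the weights.

Section 4 gives a matching lower bound and explains why the conditions on width and variance are needed.

## 2. Random Neural Networks

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and matrices, and $\|\cdot\|$ for the operator norm. The closed ball of radius $\rho$ in $\mathbb R^m$ is $B(\rho)$. A *standard Gaussian* vector or matrix has independent $N(0,1)$ entries, and $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$.

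An input is a matrix $x\in\mathbb R^{d\times T}$, whose columns may be tokens or time steps. For a fully connected network $T=1$. We consider

$$f(x)=A\,H(Wx),\qquad D:=\min(d,n),\tag{1}$$

where $W\in\mathbb R^{n\times d}$ and $A\in\mathbb R^{m\times N}$ are independent standard Gaussian matrices. The map $H:\mathbb R^{n\times T}\to\mathbb R^N$ contains everything between them. For example, one hidden layer corresponds to $H(\xi)=n^{-1/2}\sigma(\xi)$. Inputs have norm of order one, which is equivalent to the usual scaling with norm $\sqrt d$ and weight variance $1/d$.

**Definition 2.1 (Regular pair).** Let $\Lambda\ge1$ and let $K$ be a compact set of inputs. The pair $(H,K)$ is *$\Lambda$-regular* if

- **(R1)** $H$ is $\Lambda/\sqrt n$-Lipschitz and $|H(0)|\le\Lambda$;
- **(R2)** $T\le\Lambda$, $|x|\le\Lambda$ on $K$, and the columns of all $x\in K$ lie in a subspace $E\subseteq\mathbb R^d$ of dimension $q\le\Lambda$;
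- **(R3)** $\operatorname{Var}H(Wx)\ge1/\Lambda$ for all $x\in K$.

One should think of $K$ as a segment or an arc between two inputs. Both $H$ and $K$ may be random if they are independent of $(W,A)$. A Gaussian bias in the first layer is represented by a constant input coordinate whose direction is included in $E$. Our perturbations are orthogonal to $E$, so they leave this coordinate unchanged.

The conjecture is formulated for tensor programs (Yang, 2019) with Lipschitz nonlinearities, which we use in the following form.

**Definition 2.2 (Program).** A *program* starts from the columns of $Wx$ and finitely many standard Gaussian vectors in $\mathbb R^n$. It executes a fixed finite list of instructions of two kinds:

- multiply an earlier vector by $n^{-1/2}G$ or $n^{-1/2}G^\top$, where $G$ is one of finitely many standard Gaussian $n\times n$ matrices;
- apply a fixed Lipschitz function coordinatewise to several earlier vectors.

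All these Gaussian objects are independent, and they may be reused. The map $H$ is $n^{-1/2}$ times the concatenation of some of the computed vectors. The program is *non-degenerate* on $K$ if $\mathbb E\operatorname{Var}_WH(Wx)\ge v_0$ for some $v_0>0$, all $x\in K$ and all large $n$.

Programs describe fully connected, residual and recurrent networks. The next statement is proved in the appendix.

**Proposition 2.3.** If a program is non-degenerate on a set $K$ satisfying (R2), then $(H,K)$ is $\Lambda'$-regular with probability at least $1-Ce^{-cn}$, where $\Lambda',C,c$ do not depend on $n$ or $d$. A fully connected network with any non-constant Lipschitz activation is non-degenerate on $\{1/\Lambda\le|x|\le\Lambda\}$.

Any two points of this shell are joined by a planar curve inside it. Thus a suitable $K$ always exists for fully connected networks.

**Definition 2.4 (Connected inputs).** Two inputs are *$\delta$-connected* if they are joined by a continuous curve $x(t)$ such that $|f(x(t))-y|\le\delta$ for some $y\in\mathbb R^m$ and all $t$.

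This is the definition of Vrabel et al. with the Euclidean distance as loss, which is the case they analyze.

## 3. Connectivity in the Input Space

The main result, Theorem 3.6, constructs the right inverse. Theorem 3.7 deduces the conjecture, and Theorem 3.8 treats decision regions.

### 3.1 Preliminary technical results

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

**Proposition 3.1.** Let $\zeta$ and $A\in\mathbb R^{m\times N}$ be standard Gaussian, and let $t\ge0$. Below, $C$ is an absolute constant.

(a) A real $L$-Lipschitz function of $\zeta$ is within $Lt$ of its mean with probability at least $1-2e^{-t^2/2}$. Every Lipschitz map satisfies $\operatorname{Var}\Phi(\zeta)\le\mathbb E|\nabla\Phi(\zeta)|^2$. In particular, the mean and the root mean square of a nonnegative $L$-Lipschitz function differ by at most $L$.

(b) With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, are within $\sqrt b+t$ of $\sqrt a$. For a fixed $P$ with $b$ columns, $\|AP\|\le\|P\|(\sqrt m+\sqrt b+t)$ with the same probability.

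(c) (Hanson–Wright inequality and a net.) For fixed $P\in\mathbb R^{N\times N}$ and $p\ge m$, with probability at least $1-e^{-p}$,
$$\|APA^\top-(\operatorname{tr}P)I\|\le C(|P|\sqrt p+\|P\|p).$$

(d) (Gaussian shift and Cauchy–Schwarz.) For $\psi\ge0$ and fixed $s$, we have $\mathbb E\psi(\zeta+s)\le e^{|s|^2/2}(\mathbb E\psi(\zeta)^2)^{1/2}$.

(e) (Dudley's bound and (a).) Suppose that $\mathcal T$ lies in the ball of radius $\varrho$ and is covered by $(b/\eta)^a$ balls of radius $\eta$ for every $\eta\le\varrho$. Then $\sup_{v\in\mathcal T}\langle\zeta,v\rangle\le C\sqrt{ab\varrho}+\varrho t$ with probability at least $1-2e^{-t^2/2}$.

In a pyramidal network one inverts a strictly increasing activation. Here we invert its multivariate analogue. A map $\gamma$ is *$a$-monotone* if $\langle\gamma(u)-\gamma(u'),u-u'\rangle\ge a|u-u'|^2$ for all $u,u'$.

**Proposition 3.2.** Let $\gamma:K\times B(\rho)\to\mathbb R^m$ be continuous and $a$-monotone in its second argument, with $a>0$ and $\gamma(x,0)=0$. For $|v|\le a\rho$, the equation $\gamma(x,u)=v$ has a unique solution. It is continuous in $(x,v)$ and satisfies $|u|\le|v|/a$.

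The proof is in the appendix. The directions in which we move the input will come from a smoothed Jacobian. For an $L$-Lipschitz map $\Phi:\mathbb R^\nu\to\mathbb R^N$, set $\nabla\Phi=0$ on the null set where $\Phi$ is not differentiable, and define
$$J_\Phi(z)=\mathbb E\,\nabla\Phi(z+\zeta/\sqrt2).$$
Then $\|J_\Phi(z)\|\le L$. The smoothed Jacobian is stable under perturbations, and it is large on average when $\Phi$ has variance.

**Lemma 3.3.** For Lipschitz maps $\Phi,\tilde\Phi$ and all $z,\tilde z$,
$$|J_\Phi(z)-J_{\tilde\Phi}(\tilde z)|^2\le2\,\mathbb E|\Phi(z+\zeta/\sqrt2)-\tilde\Phi(\tilde z+\zeta/\sqrt2)|^2.$$
If $\Phi$ is $L$-Lipschitz and $v=\operatorname{Var}\Phi(\zeta)>0$, then $\mathbb E|J_\Phi(\zeta/\sqrt2)|^2\ge v\,2^{-\nu L^2/v}$.

**Proof.** Integration by parts gives $J_\Phi(z)=\sqrt2\,\mathbb E[\Phi(z+\zeta/\sqrt2)\zeta^\top]$. The first claim is therefore Bessel's inequality for the orthonormal functions $\zeta_1,\dots,\zeta_\nu$.

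Let $a_i$ be the squared $L^2$ norm of the Hermite component of $\Phi$ of degree $i$. Then $\sum_{i\ge1}a_i=v$ and $\sum_iia_i=\mathbb E|\nabla\Phi|^2\le\nu L^2$. Passing from $\nabla\Phi(\zeta)$ to $J_\Phi(\zeta/\sqrt2)$ multiplies the component of degree $i-1$ by $2^{-(i-1)/2}$. By Jensen's inequality,
$$\mathbb E|J_\Phi(\zeta/\sqrt2)|^2=\sum_{i\ge1}i\,2^{1-i}a_i\ge\sum_{i\ge1}2^{-i}a_i\ge v\,2^{-\nu L^2/v}.\qquad\square$$

The Jacobian of a Lipschitz map need not be continuous. Its correlation with a fixed matrix nevertheless concentrates exponentially. The proof uses the change of variables formula for Gaussian measures (see Üstünel and Zakai, 2000). Variance bounds for such quantities appear in Bellec and Zhang (2021).

**Lemma 3.4.** Let $\Phi:\mathbb R^\nu\to\mathbb R^N$ be $L$-Lipschitz, let $M\in\mathbb R^{N\times\nu}$ satisfy $\|M\|\le L$, and let $1\le p\le\nu$. For an absolute constant $C$, with probability at least $1-Ce^{-p}$,
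$$|\langle\nabla\Phi(\zeta)-\mathbb E\nabla\Phi(\zeta),M\rangle|\le CL^2\sqrt{\nu p}.$$

**Proof.** We may assume $L=1$. The vector field $U=M^\top(\Phi-\mathbb E\Phi)$ is $1$-Lipschitz and centered, and $\operatorname{div}U=\langle\nabla\Phi,M\rangle$. By Proposition 3.1(a), $\mathbb E|U|^2\le\nu$, and $|U|\le3\sqrt\nu$ with probability at least $1-2e^{-p}$.

For $|\lambda|\le1/2$, the map $\zeta\mapsto\zeta+\lambda U(\zeta)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\det(I+\lambda\nabla U)\exp\big(-\lambda\langle\zeta,U\rangle-\tfrac12\lambda^2|U|^2\big)\Big]=1.$$
The series for the logarithm gives $\log\det(I+\lambda\nabla U)\ge\lambda\operatorname{div}U-\lambda^2\nu$. By Markov's inequality, with probability at least $1-e^{-p}$,
$$\lambda(\operatorname{div}U-\langle\zeta,U\rangle)\le p+\lambda^2\nu+\tfrac12\lambda^2|U|^2.$$
Taking $\lambda=\pm\frac12\sqrt{p/\nu}$, we obtain $|\operatorname{div}U-\langle\zeta,U\rangle|\le5\sqrt{\nu p}$ with probability at least $1-4e^{-p}$.

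Finally, $4\langle\zeta,U\rangle=|\zeta+U|^2-|\zeta-U|^2$. The functions $|\zeta\pm U|$ are $2$-Lipschitz with root mean square at most $2\sqrt\nu$. By Proposition 3.1(a), their squares are within $C\sqrt{\nu p}$ of their means with probability at least $1-4e^{-p}$. The claim follows because $\mathbb E\langle\zeta,U\rangle=\mathbb E\operatorname{div}U$. $\square$

We now come to the key lemma. Through every point of $K$ there is an $m$-dimensional affine subspace on which the network is locally close to a monotone map with slope of order $\sqrt D$.

**Lemma 3.5.** There are $a_0,\rho,C_0,c>0$, depending only on $\Lambda$, with the following property. Let $(H,K)$ be $\Lambda$-regular and suppose that
$$0<\delta\le\tfrac12,\qquad m\log(D/\delta)\le cD.\tag{2}$$
With probability at least $1-e^{-cD}$ there exist

- linear maps $\Psi(x):\mathbb R^m\to\mathbb R^{d\times T}$, continuous in $x\in K$, such that $\|\Psi(x)\|\le C_0$ and the columns of $\Psi(x)u$ are orthogonal to $E$;
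- a continuous map $\gamma:K\times B(\rho)\to\mathbb R^m$, which is $a_0\sqrt D$-monotone in $u$ and has $\gamma(x,0)=0$,

such that on $K\times B(\rho)$,
$$|f(x+\Psi(x)u)-f(x)-\gamma(x,u)|\le\delta.\tag{3}$$

**Proof.** The letter $C$ denotes constants depending only on $\Lambda$. We choose $\varepsilon$ small in terms of these constants, and then $c$ small in terms of $\varepsilon$. Condition (2) forces $D\ge(\log2)/c$, so $D$ is as large as we need. Put
$$k=\lfloor D/2\rfloor,\qquad p=512\,\varepsilon^2k.$$
We enlarge the probability space by independent Gaussian variables. This is harmless, since the conclusion concerns only $(W,A)$.

*Step 1: coordinates.* By rotation invariance, assume $E=\mathbb R^q\times\{0\}$ and regard $K$ as a subset of $\mathbb R^{q\times T}$. Let $\omega$ consist of the first $q$ columns of $W$, and $W_1$ of the next $k$. Identify $\mathbb R^{n\times q}$ with $\mathbb R^\nu$, where $\nu=nq$, and write
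$$\omega=z+\zeta/\sqrt2$$
with $\sqrt2z$ and $\zeta$ independent standard Gaussian.

For $x\in\mathbb R^{q\times T}$ with $|x|\le2\Lambda$, the map $\Phi_x(\xi)=H(\xi x)$ is $L$-Lipschitz, where $L=2\Lambda^2/\sqrt n$. Note that $\nu L^2\le C$. Write $J_x=J_{\Phi_x}$. By (R3) and Lemma 3.3, there is $\kappa=\kappa(\Lambda)>0$ such that $\mathbb E|J_x(z)|^2\ge4\kappa$ on $K$. The same lemma shows that $|J_x(z)|$ is an $L$-Lipschitz function of $\sqrt2z$.

*Step 2: the directions.* Let $x_1,\dots,x_l$ be an $\varepsilon$-net of $K$ with $l\le(C/\varepsilon)^{qT}$. Define
$$M_j=J_{x_j}(z),\qquad B_j=M_j^\top A^\top:\mathbb R^m\to\mathbb R^{n\times q}.$$
The columns of all matrices $B_ju$ span a space of dimension at most $r=lmq$, and $rq\le p$ by (2). By Gram–Schmidt, choose $Q\in\mathbb R^{n\times r}$, as a function of $(z,A)$, with orthonormal columns whose span contains this space. Put $P_ju=Q^\top(B_ju)\in\mathbb R^{r\times q}$. Then $QP_ju=B_ju$ and $\|P_j\|=\|B_j\|$.

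We next use Gaussian conditioning, as Montanari and Wu (2022) do for a gradient step. Let $\Xi$ be an independent standard Gaussian $r\times r$ matrix, and set
$$\Gamma=W_1^\top Q,\qquad V=\Gamma(\Gamma^\top\Gamma)^{-1/2},$$
$$Z=(I-QQ^\top)W_1V+Q\Xi,\qquad Y=(\Gamma^\top\Gamma)^{1/2}-\Xi.$$
Then $V$ has orthonormal columns and
$$W_1V=Z+QY.\tag{4}$$
Given $(z,\zeta,A)$, the matrix $\Gamma$ is standard Gaussian and independent of $(I-QQ^\top)W_1$. Hence $Z$ is standard Gaussian given $(z,\zeta,A,\Gamma)$. In particular, $z,\zeta,A,Z$ are independent. Moreover, $\zeta$ is independent of $(z,A,W_1,\Xi)$.

Let $\mathcal G$ be the event that
$$|z|\le2\sqrt\nu,\quad\|Z\|\le3\sqrt n,\quad\|Y-\sqrt kI\|\le6\sqrt p,\quad\min_j|M_j|^2\ge\kappa,\quad\max_j\|B_j\|\le C.$$
This event does not involve $\zeta$. By Proposition 3.1(a,b), its complement has probability at most $Cle^{-p}$. On $\mathcal G$ we have $\|Y\|\le2\sqrt k$.

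*Step 3: the derivative at a fixed point.* Let $\Omega_j$ be the ball of radius $4\varepsilon$ around $(x_j,0)$ in $\mathbb R^{q\times T}\times\mathbb R^{r\times q}$. Fix $j$ and $(x,U)\in\Omega_j$. For $\xi\in\mathbb R^{n\times q}$, define an $m\times m$ matrix and an error by
$$\Delta(\xi)u=A\nabla\Phi_x(\xi)[(Z+QY)P_ju],$$
$$\operatorname{err}(\xi)=\mathbf 1_{\mathcal G}\Big(\big\|\Delta(\xi)-\sqrt k|M_j|^2I\big\|-\tfrac12\kappa\sqrt k\Big)_+.$$
We claim that
$$\mathbb E\operatorname{err}(\omega+W_1VU)\le C\sqrt k\,e^{-p/8}.\tag{5}$$

First consider the point $\tilde\xi=\omega+ZU$, and put $G=\nabla\Phi_x(\tilde\xi)$. The triple $(G,M_j,Z)$ is independent of $A$, and
$$\Delta(\tilde\xi)u=\sqrt k\,AGM_j^\top A^\top u+AG[ZP_ju]+AG[Q(Y-\sqrt kI)P_ju].\tag{6}$$
Each of the following estimates holds on $\mathcal G$ outside an event of probability $Ce^{-p}$.

1. Proposition 3.1(b) gives $\|AG\|\le C$. The map $U'\mapsto G[ZU']$ has $rq\le p$ columns and norm at most $L\|Z\|\le C$, so its product with $A$ has norm at most $C\sqrt p$. The last two terms of (6) are therefore at most $C\varepsilon\sqrt k|u|$.

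2. We have $\|GM_j^\top\|\le C/n$ and $|GM_j^\top|\le C/\sqrt n$. Proposition 3.1(c) gives $\|AGM_j^\top A^\top-\langle G,M_j\rangle I\|\le C\varepsilon$.

3. Lemma 3.4, applied conditionally on $(z,Z)$, gives $|\langle G-J_x(z+ZU),M_j\rangle|\le C\varepsilon$.

In addition, (R1) gives
$$|\Phi_x(\omega+ZU)-\Phi_{x_j}(\omega)|\le\frac{\Lambda}{\sqrt n}\big(|ZU||x|+|\omega||x-x_j|\big).$$
Thus Lemma 3.3 yields $|J_x(z+ZU)-M_j|\le C\varepsilon$ on $\mathcal G$. Since $|M_j|\le C$, these estimates add up to
$$\big\|\Delta(\tilde\xi)-\sqrt k|M_j|^2I\big\|\le C\varepsilon\sqrt k\le\tfrac12\kappa\sqrt k.$$
Hence $\mathbb P(\operatorname{err}(\tilde\xi)>0)\le Ce^{-p}$. On $\mathcal G$, the first term of (6) is at most $C\sqrt k\|AG\||u|$. Integrating the Gaussian tails used in estimate 1 therefore gives $\mathbb E\operatorname{err}(\tilde\xi)^4\le Ck^2$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{err}(\tilde\xi)^2\le Cke^{-p/2}.$$

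By (4), the point $\omega+W_1VU$ is obtained from $\tilde\xi$ by replacing $\zeta$ with $\zeta+s$, where $s=\sqrt2\,QYU$. The shift is independent of $\zeta$, and on $\mathcal G$ it satisfies $|s|^2/2\le64\varepsilon^2k=p/8$. Apply Proposition 3.1(d) conditionally on $(z,A,W_1,\Xi)$, and then Jensen's inequality. This proves (5).

*Step 4: from a fixed point to all points.* Let $\iota(x,U)$ be the input whose first $q$ rows are $x$, whose next $k$ rows are $VUx$, and whose other rows vanish. The function
$$g(x,U)=f(\iota(x,U))=A\Phi_x(\omega+W_1VU)$$
is locally Lipschitz. For fixed $(x,U)$, the point $\omega+W_1VU$ has a density given $(z,A,W_1,\Xi)$. By the theorems of Rademacher and Fubini, almost surely
$$\partial_Ug(x,U)P_j=\Delta(\omega+W_1VU)\quad\text{for almost all }(x,U)\in\Omega_j.$$

Let $\tau=(\delta/D)^4\le\varepsilon$, and let $g_\tau$ be the average of $g$ over balls of radius $\tau$ in $(x,U)$. Then $g_\tau$ is continuously differentiable, and its derivative is the average of that of $g$.

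The dimension of $\Omega_j$ is $\mu=q(T+r)$, so (2) gives $\tau^{-\mu}\le e^{p/16}$. We apply Markov's inequality and (5) to the integral of $\operatorname{err}(\omega+W_1VU)$ over $\Omega_j$. Outside an event of probability $Cle^{-p/16}$, all $l$ integrals are at most $\frac14\kappa\sqrt k$ times the volume of a ball of radius $\tau$. If $\mathcal G$ also holds, then at every $(x,U)$ within distance $3\varepsilon$ of $(x_j,0)$,
$$\big\|\partial_Ug_\tau(x,U)P_j-\sqrt k|M_j|^2I\big\|\le\tfrac34\kappa\sqrt k.$$
Consequently, at these points,
$$\langle\partial_Ug_\tau(x,U)P_ju,u\rangle\ge\tfrac14\kappa\sqrt k\,|u|^2\quad\text{for all }u.\tag{7}$$

*Step 5: the averaging error.* On each $\Omega_j$, the map $\iota$ is $C$-Lipschitz. It takes values in the set $\mathcal X$ of inputs of norm at most $4\Lambda$ supported on the first $q+k$ rows. With probability at least $1-2e^{-n/2}$ we have $\|(\omega,W_1)\|\le3\sqrt n$. Then $h=H(W\,\cdot)$ is $3\Lambda$-Lipschitz and bounded by $C$ on $\mathcal X$.

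Condition on such a $W$, and apply Proposition 3.1(e) to $A$ and the set
$$\{\lambda(h(x)-h(x'))^\top:\ \lambda\in B(1),\ x,x'\in\mathcal X,\ |x-x'|\le C\tau\}.$$
Its radius is at most $C\tau$, and its covering numbers are at most $(C/\eta)^{CD}$. With probability at least $1-2e^{-D/2}$, all such pairs satisfy $|f(x)-f(x')|\le C\sqrt{D\tau}\le\delta/2$. Hence $|g-g_\tau|\le\delta/2$ at all points covered by (7).

*Step 6: gluing.* Let $(\psi_j)$ be a continuous partition of unity on $K$ such that $\psi_j(x)=0$ when $|x-x_j|\ge2\varepsilon$. Put $P(x)=\sum_j\psi_j(x)P_j$ and
$$\Psi(x)u=\iota(x,P(x)u)-\iota(x,0),\qquad\gamma(x,u)=g_\tau(x,P(x)u)-g_\tau(x,0).$$
Since $\|P(x)\|\le C$, there is $\rho=\rho(\Lambda)$ such that $|P(x)u|\le\varepsilon$ on $B(\rho)$. There, $\partial_u\gamma$ is a convex combination of matrices satisfying (7). Thus $\gamma$ is $\frac14\kappa\sqrt k$-monotone, and Step 5 gives (3). The total failure probability is at most $Cle^{-p/16}\le e^{-cD}$. $\square$

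### 3.2 Main results

The first theorem takes the place of the right inverse of a pyramidal network. The choice $\varphi=0$ gives the network at initialization.

**Theorem 3.6.** There are $c_0,c,C>0$, depending only on $\Lambda$, such that the following holds. Let $(H,K)$ be $\Lambda$-regular, assume (2), and put $R=c_0\sqrt D$. With probability at least $1-e^{-cD}$:

1. $|f|\le R$ on $K$.
2. For every $R$-Lipschitz map $\varphi:\mathbb R^{d\times T}\to\mathbb R^m$ with $|\varphi|\le R$ on $K$, there is a continuous map $S:K\times B(2R)\to\mathbb R^{d\times T}$ such that $F=f+\varphi$ satisfies
$$|F(S(x,y))-y|\le\delta,\qquad|S(x,y)-x|\le\frac{C}{\sqrt D}\,|y-F(x)|.$$

In particular, $S(x,F(x))=x$. The columns of $S(x,y)-x$ are orthogonal to $E$.

**Proof.** Take the constants of Lemma 3.5 and put $c_0=\min(a_0/(2C_0),\,a_0\rho/8)$. On the event of that lemma, the map
$$\tilde\gamma(x,u)=\gamma(x,u)+\varphi(x+\Psi(x)u)-\varphi(x)$$
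is $\frac12a_0\sqrt D$-monotone.

If the first assertion holds, then $|y-F(x)|\le4R\le\frac12a_0\rho\sqrt D$. Proposition 3.2 provides a continuous solution $u=u(x,y)$ of $\tilde\gamma(x,u)=y-F(x)$. Set $S(x,y)=x+\Psi(x)u$. Then
$$F(S(x,y))-y=f(x+\Psi(x)u)-f(x)-\gamma(x,u),$$
which has norm at most $\delta$ by (3). The bound on $|S(x,y)-x|$ follows from the bound on $|u|$.

For the first assertion, condition on $W$ as in Step 5 and apply Proposition 3.1(e) to $\{\lambda h(x)^\top:\lambda\in B(1),\,x\in K\}$. This set has radius at most $C$ and covering numbers at most $(C/\eta)^{m+qT}$. Hence, with conditional probability at least $1-2e^{-t^2/2}$,
$$\sup_K|f|\le C(\sqrt m+t).\tag{8}$$
Take $t=R/(2C)$ and decrease $c$. $\square$

We now prove the conjecture. In the first case below, the inputs are arbitrary and the first layer is random. In the second, the inputs are random and only the last layer needs to be.

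**Theorem 3.7.** Fix $m$ and $0<\delta'<\delta$. Consider either of the following settings.

(i) The network is (1), and $x_0,x_1$ belong to a path-connected set $K$ satisfying (R2). Either $(H,K)$ is $\Lambda$-regular, or $H$ is a program which is non-degenerate on $K$.

(ii) The network is $f=Ah$ for a fixed map $h$. The inputs $x_0,x_1$ are independent copies of $X(\zeta)$, independent of $A$, where $X$ is continuous and $\zeta$ is standard Gaussian in $\mathbb R^n$. The map $H=h\circ X$ satisfies (R1) and $\operatorname{Var}H(\zeta)\ge1/\Lambda$. Here $D=n$.

Then
$$\mathbb P\big(x_0,x_1\text{ are }\delta\text{-connected}\ \big|\ |f(x_0)-f(x_1)|\le\delta'\big)\ge1-C'e^{-cD}.$$
The constants do not depend on $d$ or $n$, and $c>0$ does not depend on $m$, $\delta$ or $\delta'$. In case (ii), the curve can be chosen in the range of $X$.

**Proof.** In case (i), Proposition 2.3 reduces the claim to regular pairs. Apply Theorem 3.6 with $\varphi=0$ and accuracy $\min(\delta,1)/2$. Condition (2) holds for large $D$, and smaller $D$ are absorbed in $C'$. For a curve $x(t)$ from $x_0$ to $x_1$ in $K$, consider
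$$t\mapsto S\big(x(t),\,(1-t)f(x_0)+tf(x_1)\big).\tag{9}$$
This curve joins $x_0$ to $x_1$. If $|f(x_0)-f(x_1)|\le\delta'$, its outputs stay within $\delta'/2+\delta/2<\delta$ of $(f(x_0)+f(x_1))/2$.

It remains to account for the conditioning. Given $W$ and $H$, the difference $f(x_0)-f(x_1)$ has law $N(0,s^2I)$. By (R1), $s\le C$ with probability at least $1/2$. The conditioning event therefore has probability bounded below independently of $d$ and $n$, so it only changes $C'$.

In case (ii), let $W$ be a standard Gaussian $n\times n$ matrix, and realize the inputs as $X(We_1)$ and $X(We_2)$. Apply case (i) to $AH(W\,\cdot)$, with $K$ the quarter circle from $e_1$ to $e_2$. This pair is $\max(\Lambda,2)$-regular. The image of the resulting curve under $X(W\,\cdot)$ is the required curve. $\square$

Case (i) gives the conjectured rate $e^{-cd}$ whenever $n$ is at least proportional to $d$, with no upper bound on $n$. Case (ii) includes uniform inputs in $[0,1]^d$: take $n=d$ and let $X$ apply the Gaussian distribution function to each coordinate. Since it requires no structure of $h$, it also allows convolutional features on images of growing size.

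The conclusion remains true if predictions are compared after a softmax. In (9), replace the segment by the coordinatewise curve $\log((1-t)e^{f(x_0)}+te^{f(x_1)})$. It lies in $B(2R)$, and its softmax traces the segment between the two predictions. The rest of the proof is unchanged because the softmax is $1$-Lipschitz.

Finally, consider the decision regions $\mathcal C_j=\{x:f_j(x)>f_i(x)\text{ for all }i\ne j\}$.

**Theorem 3.8.** Let $\pi$ be a fixed probability measure on inputs. Suppose that any two points of its support lie in a path-connected $K$ such that $(H,K)$ is $\Lambda$-regular. There are $c,C>0$, depending only on $\Lambda$ and $m$, such that with probability at least $1-Ce^{-cD}$ every nonempty $\mathcal C_j$ has a connected component $\mathcal C_j^*$ with $\pi(\mathcal C_j\setminus\mathcal C_j^*)\le e^{-cD}$.

**Proof.** For large $D$, condition (2) allows $\delta=e^{-c'D}$ with $c'=c'(\Lambda,m)>0$. Fix $x_0,x_1$ in the support of $\pi$. If both lie in $\mathcal C_j$ and all their margins $f_j-f_i$ exceed $2\delta$, then the curve (9) stays in $\mathcal C_j$.

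Small margins are rare. For $x\in\{x_0,x_1\}$, (R1), (R3) and Proposition 3.1(a) show that $|H(Wx)|$ is bounded below by a positive constant, except with probability $Ce^{-cn}$. Given $W$, each margin is Gaussian with variance $2|H(Wx)|^2$. It then has absolute value at most $2\delta$ with probability at most $C\delta$.

Consider the set of pairs which lie in the same region but in different components. Its expected $\pi\otimes\pi$-measure is thus exponentially small in $D$. By Markov's inequality, its measure is exponentially small outside an event of exponentially small probability. If the components of $\mathcal C_j$ have masses $\pi_1\ge\pi_2\ge\dots$ with sum $s$, this measure is at least
$$s^2-\sum_i\pi_i^2\ge s(s-\pi_1)\ge(s-\pi_1)^2.\qquad\square$$

## 4. Illustration and Discussion

We now use explicit networks to examine the rate and the hypotheses, and then return to the experiments which motivated the conjecture.

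### 4.1 The rate is tight: failure has probability at least $e^{-Cd}$

**Theorem 4.1.** Let $f(x)=n^{-1/2}\langle a,\sigma(Wx)\rangle$, where $a$ and $W$ are independent standard Gaussian and $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$. Let $x_0,x_1$ have norms in $[1/\Lambda,\Lambda]$ and form an angle in $[1/\Lambda,\pi-1/\Lambda]$. There is $C=C(\alpha,\Lambda)$ such that for $n\ge Cd$ and $0<\delta'<\delta<1/2$,
$$\mathbb P\big(|f(x_0)-f(x_1)|\le\delta'\text{ and }x_0,x_1\text{ are not }\delta\text{-connected}\big)\ge\delta'^2e^{-Cd}.$$

**Proof.** Put $\hat x_i=x_i/|x_i|$, and let $e$ be the unit vector along $\hat x_0-\hat x_1$. Then $\beta=\langle\hat x_0,e\rangle=-\langle\hat x_1,e\rangle$ is bounded below, and $e^\perp$ separates the inputs. Let $w_i$ be the rows of $W$, and define
$$h(x)=n^{-1/2}\sigma(Wx),\qquad b_i=n^{-1/2}\big(\langle w_i,e\rangle^2-1-\beta^2\big).$$
For $g\sim N(0,1)$, both $\mathbb E\sigma(g)$ and $\mathbb E(g^2-1)\sigma(g)$ equal $s=(1-\alpha)/\sqrt{2\pi}$. Hence, for unit $x$,
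$$\mathbb E\langle b,h(x)\rangle=s\big(\langle x,e\rangle^2-\beta^2\big).$$

Fix a small $\eta>0$. If $n/d$ is large enough, the following hold together with probability at least $1/2$:

- $\|W\|\le3\sqrt n$, $1\le|b|\le2$, and $|\langle b,h(\hat x_i)\rangle|\le\eta$ for $i=0,1$;
- the Gram matrix of $h(x_0),h(x_1)$ has its eigenvalues in a fixed compact subset of $(0,\infty)$;
- $\langle b,h(x)\rangle\le-s\beta^2+\eta$ for all unit $x\perp e$.

The first two items follow from Proposition 3.1(b) and Chebyshev's inequality. For the third, $b$ is independent of the restriction of $W$ to $e^\perp$. Given $b$, the mean of $\langle b,h(x)\rangle$ is $sn^{-1/2}\sum_ib_i$, which concentrates at $-s\beta^2$. Symmetrization and contraction bound the expected supremum of the deviation from this mean by $4|b|\sqrt{d/n}$.

Fix such a $W$. Let $\Pi$ be the orthogonal projection onto the span of $h(x_0),h(x_1)$, and let $b'$ be the unit vector along $(I-\Pi)b$. Since $|\Pi b|=O(\eta)$, a small enough $\eta$ gives $\langle b',h(x)\rangle\le-c<0$ for all unit $x\perp e$.

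Decompose $a=\Pi a+tb'+a'$ orthogonally. The following three events are independent.

- Both $f(x_0)$ and $f(x_1)$ lie in $[1,1+\delta']$. This depends only on $\Pi a$, has probability at least $c\delta'^2$, and implies $|\Pi a|\le C$.
- $\sup_{|x|=1}\langle a',h(x)\rangle\le C\sqrt d$. This has probability at least $1/2$ by Proposition 3.1(e).
- $t\ge C_1\sqrt d$, for a large constant $C_1$. This has probability at least $e^{-C_2d}$.

On their intersection, $f\le0$ on the unit sphere of $e^\perp$, and by homogeneity on all of $e^\perp$. The output therefore varies by at least $1>2\delta$ along every curve from $x_0$ to $x_1$. $\square$

### 4.2 Why does the width enter the rate?

Consider a leaky ReLU or ReLU network with two hidden layers, of widths $n$ and $Cn$, and two orthonormal inputs. For large $n$, the vectors $n^{-1/2}\sigma(Wx_i)\in\mathbb R^n$ satisfy the hypotheses of Theorem 4.1 with probability at least $1/2$. Every curve between the inputs yields a curve between these vectors.

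Applying Theorem 4.1 to the rest of the network gives a failure probability of at least $\frac12\delta'^2e^{-Cn}$, however large $d$ is. A large input dimension alone therefore does not imply connectivity, and $\min(d,n)$ is the correct order of the exponent.

### 4.3 Can the conditions on the inputs be removed?

Let $m=T=1$, let $\operatorname{pr}$ be the projection onto the ball of radius $\sqrt n/2$ in $\mathbb R^n$, and put
$$H(\xi)=n^{-1/2}\big(\xi-\operatorname{pr}(\xi),\,|\xi|\big).$$
This map satisfies (R1). It satisfies (R3) at unit inputs, but not near the origin. The network vanishes on $\ker W$ and equals $A_{1,n+1}/2$ wherever $|Wx|=\sqrt n/2$.

Fix a unit input $x_1$. With probability bounded below independently of $n$ and $d$, we have $|Wx_1|\ge3\sqrt n/4$, $A_{1,n+1}\ge2$ and $|f(x_1)|\le\delta'$. For $\delta<1/2$, the input $x_1$ is then not $\delta$-connected to any point of $\ker W$.

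Taking $x_0=0$ shows that (R3) cannot be dropped. If $d>n$, we may instead take a unit vector in $\ker W$. Thus the conclusion of Theorem 3.7 can fail for endpoints chosen with knowledge of the weights.

### 4.4 Relation to adversarial examples and training

For fixed $m$, inequality (8) shows that the curve (9) typically stays within $O(D^{-1/2})$ of the prescribed curve. This agrees with the nearly straight paths seen in experiments. The point $S(x,y)$ is a targeted adversarial example whose whole output vector is prescribed up to $\delta$, and it depends continuously on the input and the target.

The construction also fills loops. Let $K$ be the convex hull of finitely many inputs $x_i$ with the same label and margins above $2\delta$, and suppose $(H,K)$ is regular. Then
$$\lambda\mapsto S\Big(\sum_i\lambda_ix_i,\ \sum_i\lambda_if(x_i)\Big)$$
maps the entire simplex into their decision region. Loops formed by the lifted edges therefore bound discs there, a counterpart at initialization to the observation of Swaminathan and Akgün (2026).

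The perturbation $\varphi$ in Theorem 3.6 may depend on the weights and on training data. For $n\ge d$, for instance, it covers every change of the last layer of operator norm at most $c\sqrt d$. The theorem makes no claim about training which changes the network beyond the stated bounds on $\varphi$.

## 5. Conclusion

Non-degenerate random networks connect inputs with similar predictions, except with probability exponentially small in the minimum of input dimension and width. This proves the conjecture of Vrabel et al. for wide networks and determines its exponential rate up to a constant factor in the exponent. As in pyramidal networks, the mechanism is a continuous right inverse which pulls back convex sets of outputs. It remains open under which conditions this inverse persists through long training.

## Appendix

**Proof of Proposition 2.3.** Let $\theta$ collect the Gaussian matrices and vectors of the program. Let $\Theta$ be the set on which each of them has operator norm at most $3\sqrt n$. Its complement has probability at most $Ce^{-cn}$. Induction over the instructions gives, for $\theta,\theta'\in\Theta$,
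$$|H_\theta(0)|\le C,\qquad|H_\theta(\xi)-H_{\theta'}(\xi')|\le\frac C{\sqrt n}\Big(|\xi-\xi'|+\big(1+|\xi|/\sqrt n\big)|\theta-\theta'|\Big).$$
This proves (R1). It also shows that, on $\Theta\times K$, the function $s(\theta,x)=(\operatorname{Var}_WH_\theta(Wx))^{1/2}$ is bounded, $C/\sqrt n$-Lipschitz in $\theta$ and $C$-Lipschitz in $x$.

Outside $\Theta$, the function $s$ is bounded by a fixed polynomial in the operator norms divided by $\sqrt n$. The contribution of that event to $\mathbb Es^2$ is therefore exponentially small. Extend $s(\cdot,x)$ from $\Theta$ to a bounded nonnegative function with the same Lipschitz constant. Its mean square is at least $v_0-o(1)$. Proposition 3.1(a) now gives $s(\theta,x)\ge\frac34\sqrt{v_0}$ with probability at least $1-Ce^{-cn}$. A net of $K$ of bounded size yields $s\ge\frac12\sqrt{v_0}$ on all of $K$, which is (R3).

For a fully connected network, write $\operatorname{Var}_WH(Wx)=\frac12\mathbb E|H(\xi)-H(\xi')|^2$, where $\xi,\xi'$ are independent $N(0,|x|^2I)$. By the law of large numbers, applied layer by layer, the two pre-activations of a neuron converge to a centered Gaussian pair $(u,u')$. In the first layer, this pair has equal positive variances and correlation zero.

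Suppose the pair in some layer has equal positive variances and correlation in $[0,1)$. It has full support, so $\mathbb E(\sigma(u)-\sigma(u'))^2>0$. The Hermite expansion gives $\mathbb E\sigma(u)\sigma(u')\ge0$. The pair in the next layer therefore has the same two properties, with or without a bias. By Fatou's lemma, $\liminf_n\mathbb E\operatorname{Var}_WH(Wx)>0$. The square root of this expectation depends on $x$ only through $|x|$ and is Lipschitz in $|x|$, uniformly in $n$. Hence the bound is uniform on $1/\Lambda\le|x|\le\Lambda$. $\square$

**Proof of Proposition 3.2.** On the sphere $|u|=\rho$ we have $\langle\gamma(x,u)-v,u\rangle\ge a\rho^2-|v|\rho\ge0$. By Brouwer's theorem, the vector field $\gamma(x,\cdot)-v$ has a zero in $B(\rho)$. Monotonicity gives uniqueness, and also $a|u|^2\le\langle v,u\rangle$. The solution map has a closed graph and takes values in a compact set, so it is continuous. $\square$
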